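# A short proof of strong consistency for model selection in a regression problem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the choice of variables in the linear model $Y_n=X_n\beta+E_n$ with a fixed number of nonrandom regressors. Rao & Wu (1989) showed that penalized least squares almost surely selects the true model for all large $n$ if the penalty grows faster than $\log\log n$ and more slowly than $n$. Their assumptions are that the errors are independent and identically distributed with mean zero, positive variance and finite third absolute moment, that the eigenvalues of $X_n'X_n$ are of exact order $n$, and that the columns of $X_n$ satisfy a Lyapunov condition. We give a short, self-contained proof under the same assumptions. It uses no normal approximation, no truncation and no quoted law of the iterated logarithm.

*Some key words:* Information criterion; Linear regression; Maximal inequality; Strong consistency; Variable selection.

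## 1. INTRODUCTION

Let the observations follow the linear model

$$Y_n=X_n\beta+E_n, \tag{1·1}$$

where $\beta=(\beta_1,\ldots,\beta_m)'$ is unknown, $E_n=(\varepsilon_1,\ldots,\varepsilon_n)'$, and $X_n=(x_{ih})$ consists of the first $n$ members of a fixed sequence of rows. Put $J=\{1,\ldots,m\}$ and call $j_0=\{h:\beta_h\ne0\}$ the true model. For $j\subseteq J$, let $S_j$ be the minimum of $\|Y_n-X_nb\|^2$ over vectors $b$ that vanish outside $j$, and put $\hat\sigma^2=S_J/(n-m)$. A selection rule is strongly consistent if, almost surely, it chooses $j_0$ for all large $n$.

For penalties with $C_n/n\to0$ and $C_n/\log\log n\to\infty$, and under the conditions recalled in § 3, Rao & Wu (1989) established the strong consistency of three rules:

| Rule | Their result |
|---|---|
| minimize $S_j+\operatorname{card}(j)\hat\sigma^2C_n$ over nested models | Theorem 3·1 |
| minimize $n\log(S_j/n)+\operatorname{card}(j)C_n$ over nested models | Theorem 3·2 |
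| retain variable $h$ when $S_{J\setminus\{h\}}-S_J>C_n$ | Theorem 4·1 |

The main difficulty lies in their Lemma 3, an iterated logarithm bound for weighted sums of the errors, for which they refer to Petrov (1975). The classical route to this bound combines the Berry–Esseen inequality with the theorem of Petrov (1966), which turns a rate in the central limit theorem into a law of the iterated logarithm. Another route is to truncate the summands and prove an exponential inequality, as in Fuk & Nagaev (1971).

Later work includes Bai, Rao & Wu (1999) on a data-dependent penalty, Suzuki (2010) on independent and identically distributed regressors, and Yang, Song & Zhang (2019) on generalized linear models with bounded regressors. The last two also proceed through a law of the iterated logarithm, and their assumptions do not cover the present setting.

In this paper we obtain the bound by applying Doob's inequality once to a product of quadratic polynomials in the errors. One Pythagorean identity then compares all $2^m$ residual sums of squares, replacing the two matrix lemmas and the successive projections of Rao & Wu. All three theorems follow from this comparison.

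The bound itself is known, and our proof of it borrows several ideas. The use of $\log(1+u+u^2/2)$ for variables without exponential moments is due to Catoni (2012). Wang & Ramdas (2023) combined it with a maximal inequality and the classical geometric blocking to obtain robust confidence sequences of iterated logarithm width. Related martingale inequalities involving third moments appear in Fan, Grama & Liu (2015). Our observation is that, under the conditions of Rao & Wu, the cost of passing from Catoni's transformed sum to the ordinary sum has summable expectations over dyadic blocks.

## 2. PRELIMINARIES

Besides Markov's inequality and the Borel–Cantelli lemmas, we use two textbook results. The first is the strong law of large numbers for independent and identically distributed integrable variables. The second is Doob's inequality: a nonnegative submartingale satisfies $\operatorname{pr}(\max_{n\le N}M_n\ge c)\le E(M_N)/c$ for $c>0$.

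**LEMMA 1.** *Let $\xi_1,\xi_2,\ldots$ be independent with mean zero, and suppose that, for some $\delta>0$,*

$$\sum_{i=1}^nE(\xi_i^2)=O(n),\qquad \sum_{i=1}^nE|\xi_i|^3=O\{n^{3/2}(\log n)^{-1-\delta}\}.$$

*Then $T_n=\xi_1+\cdots+\xi_n=O\{(n\log\log n)^{1/2}\}$ almost surely.*

*Proof.* Put $q(u)=1+u+\tfrac12u^2$, which is positive. The function $u-\log q(u)$ vanishes at zero, and its derivative $u^2/\{1+(1+u)^2\}$ lies between $0$ and $u^2$. Hence, for all real $u$,

$$u\le\log q(u)+|u|^3. \tag{2·1}$$

Rescale so that $\sum_{i\le n}E(\xi_i^2)\le2n$ for all $n$. For an integer $r\ge3$, put

$$N=2^r,\qquad t=\Big(\frac{\log r}{N}\Big)^{1/2},\qquad M_n=\prod_{i=1}^nq(t\xi_i),\qquad R=t^3\sum_{i=1}^N|\xi_i|^3 .$$

The factors of $M_n$ are positive and independent, with means $1+\tfrac12t^2E(\xi_i^2)\ge1$. Thus $M_n$ is a submartingale and $E(M_N)\le\exp(t^2N)=r$. By (2·1), $tT_n\le\log M_n+R$ for $n\le N$, so the inequalities of Doob and Markov give

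$$\begin{aligned}
\operatorname{pr}\Big(\max_{n\le N}tT_n\ge4\log r\Big)&\le\operatorname{pr}\Big(\max_{n\le N}M_n\ge r^3\Big)+\operatorname{pr}(R\ge\log r)\\
&\le r^{-2}+O\{(\log r)^{1/2}r^{-1-\delta}\}.
\end{aligned}$$

This is summable in $r$. Almost surely, therefore, for all large $r$ and all $n$ with $2^{r-1}<n\le2^r$,

$$T_n\le 4t^{-1}\log r\le4(2n\log r)^{1/2}.$$

In this range $\log r\sim\log\log n$. The same argument applies to $-T_n$. □

The second lemma is deterministic. Let $\hat\beta$ be the least-squares estimator in the full model, and put $Q_n=\|X_n(\hat\beta-\beta)\|^2$.

**LEMMA 2.** *If the eigenvalues of $X_n'X_n$ are at least $\lambda>0$, then*

(i) $Q_n\le\|X_n'E_n\|^2/\lambda$ *and* $S_J=\|E_n\|^2-Q_n$;

(ii) $0\le S_j-S_J\le Q_n$ *if* $j\supseteq j_0$;

(iii) $(S_j-S_J)^{1/2}\ge\lambda^{1/2}|\beta_h|-Q_n^{1/2}$ *if* $h\in j_0\setminus j$.

*Proof.* The first assertion holds because $Q_n=E_n'X_n(X_n'X_n)^{-1}X_n'E_n$. By Pythagoras' theorem, for every $b$,

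$$\|Y_n-X_nb\|^2-S_J=\|X_n(\hat\beta-b)\|^2 .$$

Taking $b=\beta$ gives the rest of (i), and also (ii). In (iii), each $b$ vanishing outside $j$ has $b_h=0$, and so

$$\|X_n(\hat\beta-b)\|\ge\|X_n(\beta-b)\|-Q_n^{1/2}\ge\lambda^{1/2}|\beta_h|-Q_n^{1/2}. \qquad\square$$

## 3. THE DISCRIMINANT CRITERION

The conditions of Rao & Wu are as follows. There are constants $a_1$ and $a_2$ such that, for all large $n$,

$$0<a_1n\le\lambda_{\min}(X_n'X_n)\le\lambda_{\max}(X_n'X_n)\le a_2n. \tag{3·1}$$

With $B_{hn}^2=\sum_{i\le n}x_{ih}^2$, there is a $\delta>0$ such that

$$\sum_{i=1}^n|x_{ih}|^3=O\{B_{hn}^3(\log B_{hn}^2)^{-1-\delta}\}\qquad(h\in J). \tag{3·2}$$

The errors are independent and identically distributed, with

$$E(\varepsilon_i)=0,\qquad E(\varepsilon_i^2)=\sigma^2>0,\qquad E|\varepsilon_i|^3<\infty. \tag{3·3}$$

The penalty satisfies

$$C_n/n\to0,\qquad C_n/\log\log n\to\infty. \tag{3·4}$$

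We have written (3·2) as it appears in their Lemma 3, which is the form their proof uses. Their displayed condition (3·2) omits the absolute values and misplaces the exponent; § 5 shows that both misprints must be corrected. The positivity of $\sigma^2$ is tacit in their paper. Without it the penalty term below vanishes and all models containing $j_0$ tie.

We begin with the nested models $\{1,\ldots,k\}$ $(1\le k\le m)$, and write $S_k$ for their residual sums of squares. Ties may be broken in any way.

**THEOREM 3·1.** *Assume (3·1)–(3·4), and let the true model be $\{1,\ldots,k_0\}$. If $\hat k_n$ minimizes $D_n(k)=S_k+k\hat\sigma^2C_n$ over $1\le k\le m$, then almost surely $\hat k_n=k_0$ for all large $n$.*

*Proof.* By (3·1), $a_1n\le B_{hn}^2\le a_2n$ for large $n$. Hence Lemma 1 applies to $\xi_i=x_{ih}\varepsilon_i$ for each $h$, and $\|X_n'E_n\|^2=O(n\log\log n)$ almost surely. Also $\|E_n\|^2/n\to\sigma^2$ almost surely. Fix an outcome for which both statements hold.

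Apply Lemma 2 with $\lambda=a_1n$. Part (i) gives $Q_n=O(\log\log n)$, which is both $o(C_n)$ and $o(n)$. The three parts then give, in turn,

$$S_J/n\to\sigma^2,\qquad \hat\sigma^2\to\sigma^2, \tag{3·5}$$

$$(S_j-S_J)/C_n\to0\qquad(j\supseteq j_0), \tag{3·6}$$

$$\liminf\,(S_j-S_J)/n>0\qquad(j\not\supseteq j_0). \tag{3·7}$$

Since $n/C_n\to\infty$, it follows that

$$\frac{S_j+\operatorname{card}(j)\hat\sigma^2C_n-S_J}{C_n}\to
\begin{cases}\sigma^2\operatorname{card}(j)&(j\supseteq j_0),\\ \infty&(j\not\supseteq j_0).\end{cases} \tag{3·8}$$

The left side orders the models exactly as the criterion does, and the limit has its unique minimum at $j_0$. As there are finitely many models, $j_0$ is the unique minimizer for all large $n$. □

**THEOREM 3·2.** *Under the assumptions of Theorem 3·1, the same conclusion holds for $D_n(k)=n\log(S_k/n)+kC_n$.*

*Proof.* Subtract $n\log(S_J/n)$ from the criterion and divide by $C_n$. Almost surely,

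$$\frac n{C_n}\log\Big(1+\frac{S_j-S_J}{S_J}\Big)+\operatorname{card}(j)\to
\begin{cases}\operatorname{card}(j)&(j\supseteq j_0),\\ \infty&(j\not\supseteq j_0).\end{cases} \tag{3·9}$$

The first case follows from (3·5), (3·6) and $0\le\log(1+u)\le u$ for $u\ge0$. In the second, (3·5) and (3·7) keep the logarithm bounded away from zero. The limit again has its unique minimum at $j_0$. □

## 4. THE GENERAL CASE

The derivation of (3·5)–(3·9) made no use of nesting, so it also covers a true model that is an arbitrary subset of $J$.

**THEOREM 4·1.** *Assume (3·1)–(3·4). For any $\beta$, the following rules are strongly consistent:*

(i) *retain exactly those variables $h$ for which $S_{J\setminus\{h\}}-S_J>C_n$;*

(ii) *minimize $S_j+\operatorname{card}(j)\hat\sigma^2C_n$ over all $j\subseteq J$;*

(iii) *minimize $n\log(S_j/n)+\operatorname{card}(j)C_n$ over all $j\subseteq J$.*

*Proof.* By (3·4), (3·6) and (3·7), the ratio $(S_{J\setminus\{h\}}-S_J)/C_n$ tends almost surely to zero if $\beta_h=0$, and to infinity otherwise. This proves (i). Parts (ii) and (iii) follow from (3·8) and (3·9). □

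## 5. SOME COMMENTS ON THE CONDITIONS

Once an outcome is fixed, the proofs are deterministic. The theorems therefore also hold for any data-dependent $C_n$ that satisfies (3·4) almost surely.

Our reading of (3·2) needs a justification, although the proofs do not depend on what follows. The display in Rao & Wu bounds the signed sum $\sum_ix_{ih}^3$ by a multiple of $(B_{hn}^3/\log B_{hn}^2)^{1+\delta}$. With or without absolute values, that bound already follows from (3·1), because $\sum_i|x_{ih}|^3\le B_{hn}^3$. The example below satisfies (3·1), (3·3) and (3·4), and also our (3·2) with the absolute values removed, yet consistency fails. Thus neither correction can be omitted.

Take $m=2$ and $\beta=(1,0)'$. Let the first column consist of ones, and let the second have entries $z_{2l-1}=-z_{2l}=c_l$. Here $c_l=(2^r/r)^{1/2}$ if $2^r<l\le2^r+r$ for some integer $r\ge1$, and $c_l=1$ otherwise. Then $L\le\sum_{l\le L}c_l^2\le3L$, and cancellation within pairs gives

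$$\sum_{i\le n}z_i=O\{(n/\log n)^{1/2}\},\qquad \sum_{i\le n}z_i^3=O\{(n/\log n)^{3/2}\}.$$

So (3·1) holds, as does the signed form of (3·2) with $\delta=\tfrac12$. Let the errors be symmetric with $\operatorname{pr}(|\varepsilon_i|>u)=u^{-7/2}$ for $u\ge1$, and let $C_n=(\log n)^{1/8}$. Then (3·3) and (3·4) hold.

The events $|\varepsilon_{2l}|>r^{4/7}$, for $r\ge1$ and $2^r<l\le2^r+r$, are independent, and their probabilities sum to $\sum_r r^{-1}=\infty$. Almost surely, infinitely many occur. Put $T_n=\sum_{i\le n}z_i\varepsilon_i$. At each occurrence, one of $|T_{2l-1}|$ and $|T_{2l}|$ exceeds $\tfrac12\,2^{r/2}r^{1/14}$.

Now $Q_n$ is the squared length of the projection of $E_n$ on the column space of $X_n$. Hence, for some $c>0$ and infinitely many $n$,

$$Q_n\ge T_n^2\Big/\sum_{i\le n}z_i^2\ge c(\log n)^{1/7}.$$

By Lemma 1 applied to the errors themselves, almost surely,

$$S_1-S_2=Q_n-n^{-1}\Big(\sum_{i\le n}\varepsilon_i\Big)^2=Q_n-O(\log\log n),$$

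while $\hat\sigma^2\le\|E_n\|^2/(n-2)=O(1)$. Therefore, almost surely, $D_n(2)<D_n(1)$ infinitely often, although $k_0=1$.
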